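# Model Reduction in Aircraft Electric Systems: Incompressible Three-Port Circuits and Abstraction via Common-Cause Faults

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider the problem of replacing an uncontrolled subcircuit, whose components fail independently, by a small model with the same behavior at its ports. A contactor network with two ports can always be replaced by one contactor. We show that with three ports no bounded circuit of independent contactors suffices. For every $n$, some network with $n$ internal buses has no lossless replacement with fewer. For every fixed fraction, there are arbitrarily large networks in which saving that fraction of the contactors changes the probability of some port behavior by an exponential factor. We then show that bounded relative error is attainable once a single fault may act on several components. Every subcircuit with $L$ port behaviors has a model with $2L-2$ independent, monotonically acting faults that reproduces the probability of each behavior, however rare, to within a factor $L^{O(\log L)}$. In the worst case, this number of faults is optimal up to a factor of two. The construction applies to every monotone function of independent bits. It is not claimed to be computationally efficient.

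## I. INTRODUCTION AND MOTIVATION

Fault diagnosis in an aircraft electric system must cope with a state space that grows exponentially with the number of components. Maillet, Xu, Ozay and Murray [11] estimate the state by greedy switching. They shrink the state space by merging pairs of uncontrolled components into *metacomponents* with adjusted probabilities. Their rules are lossless, and the result is again a circuit with independent faults. It is natural to ask how far this can be taken. The distribution of a subcircuit's port behavior can always be stored in a table, but can it be produced by a circuit whose size depends only on the number of ports?

Such reductions exist for linear resistors and for minimum cuts [6]. Exact reduction is impossible for multicommodity flows [10] and for nonlinear resistive networks [9], [14]. The last of these works uses parallel three-arm stars, as we do. None of these results excludes reduction up to a constant factor.

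For unreliable networks, [13] transforms three-terminal subnetworks exactly into a star with a failing center, whose parameter need not be a probability. The reliability sparsifier in [1] removes edges, but its size depends on the number of vertices. It is shown in [4] that independent edges cannot imitate a failing vertex of degree three, whatever their number. In our problem the target is itself a network of independent edges, so the only obstruction is size. The closest estimate is that of [3] for a fan-shaped network, and we prove a matching inequality for all networks. Finally, [8] and [2] ask which distributions arise from monotone functions of independent bits. To the best of our knowledge, the number of bits needed to approximate such a distribution in relative error has not been bounded before.

This paper answers the question in relative error, which is what matters when an estimator conditions on a rare fault. With ordinary components, abstraction fails at three ports, both exactly (Theorem 1) and up to any constant factor (Theorem 2). With common-cause faults, in the spirit of [12], it succeeds for any number of ports, up to a factor independent of the size and probabilities of the subcircuit (Theorems 3 and 4).

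## II. PROBLEM SETUP

### A. General problem description

We use the circuit model of [11], and call its junctions *buses*. Contactors are open (0) or closed (1). Generators and rectifier units are offline (0), healthy (1) or unhealthy (2). Uncontrolled components take their states independently.

Rectifier units conduct only from the AC side to the DC side. A path is *live* if its contactors are closed and none of its components is offline. Its *level* is 2 if it crosses an unhealthy rectifier unit, and 1 otherwise. A sensor reads 0 if no generator has a live path to it. It reads 2 if some such path has level 2 or starts at an unhealthy generator, and it reads 1 otherwise.

A *block* is a subcircuit without sensors or controllable contactors that meets the rest of the circuit in $k$ buses, its *ports*. Its *metastate* $Z$ records:

- for each ordered pair of distinct ports, the largest level of an internal live path between them, or 0 if there is none;
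- for each port, the reading produced there by the block's own generators.

A live walk crosses at most one rectifier unit, so it contains a live path with the same ends and level. Cutting walks at the ports therefore shows that sensor readings depend on the block only through $Z$. The metastate takes at most $3^{k^2}$ values and is a nondecreasing function of the component states.

A block is *passive* if it consists of buses and contactors, all on the same side of the rectifiers. We treat buses joined by solid wire as one bus. A passive block is then a multigraph whose edge $e$ is closed with probability $p_e$. Its metastate is the partition of the ports into connected classes. The number of such partitions is the Bell number $B_k$.

### B. Mathematical formulation

An *abstraction* of a block is a model that produces a random metastate $Z'$, independently of the rest of the circuit.

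*Definition 1:* The *distortion* of an abstraction is the least $\kappa\ge1$ such that
$$\kappa^{-1}\,\mathbb P[Z=z]\le \mathbb P[Z'=z]\le\kappa\,\mathbb P[Z=z]\quad\text{for all } z.\tag{1}$$
It is infinite if no such $\kappa$ exists. The abstraction is *lossless* if $\kappa=1$.

*Definition 2:* A *circuit abstraction* is another block on the same ports, with arbitrary topology and probabilities. A *common-cause abstraction with $N$ faults* makes the component states of the block deterministic functions of $N$ independent events, called faults. Each fault must act in one direction: either it can only raise component states, or it can only lower them.

The direction requirement is what allows a common-cause abstraction to be built from contactors (Section IV-C). It is a real restriction, since such models cannot even produce all positively associated distributions [8].

A circuit abstraction of a passive block may be assumed passive. If its distortion is finite, it never powers a port, so no live path between ports meets a generator. No such path crosses a rectifier unit either. These components can therefore be deleted.

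Let $\psi$ denote a partial realization, that is, a list of actions and their readings. The reward in [11] is $-\mathbb P[\psi]$, and the greedy strategy selects the action $v$ with the largest expected benefit $\Delta(v\mid\psi)$.

*Proposition 1:* An abstraction of distortion $\kappa$ changes every $\mathbb P[\psi]$ and every $\Delta(v\mid\psi)$ by a factor of at most $\kappa$. Hence the greedy action of the reduced model attains at least $\kappa^{-2}$ times the largest true benefit. Conversely, every passive block has a surrounding circuit in which each $\mathbb P[Z=z]$ equals $\mathbb P[\psi]$ for some $\psi$.

*Proof:* The probability $\mathbb P[\psi]$ is a nonnegative combination of the numbers $\mathbb P[Z=z]$, with coefficients that depend only on the rest of the circuit. By Lemma 2 in Appendix A, $\Delta(v\mid\psi)$ is a nondecreasing function of such probabilities, homogeneous of degree one. This gives the first two claims.

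For the converse, give each port a sensor and a controllable contactor to its own source, known to be healthy. Closing these contactors one at a time reveals exactly $Z$. ∎

## III. LIMITS OF CIRCUIT ABSTRACTION

A passive two-port block is losslessly replaced by a single contactor. In this section we consider passive blocks with three ports $a,b,c$. We denote the five metastates by $abc$, $a|bc$, $b|ac$, $c|ab$ and $a|b|c$.

Let $K_a$ be the set of buses connected to $a$, and define $K_b,K_c$ likewise. For a set $A$ of buses, let $\partial A$ be the set of contactors leaving $A$, and let $\gamma(A)$ be the probability that the closed contactors inside $A$ connect it. For a set $F$ of contactors, let $o(F)=\prod_{e\in F}(1-p_e)$. Then
$$\mathbb P[K_a=A]=\gamma(A)\,o(\partial A)\qquad\text{for } A\ni a.\tag{2}$$

### A. Lossless abstraction

Let $\Gamma$ be the covariance of the events $\{b\notin K_a\}$ and $\{c\notin K_a\}$. It depends only on the distribution of the metastate:
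$$\Gamma=\mathbb P[abc]\big(\mathbb P[a|b|c]+\mathbb P[a|bc]\big)-\mathbb P[b|ac]\,\mathbb P[c|ab].\tag{3}$$

*Proposition 2:* A passive three-port block with $n$ internal buses satisfies $\Gamma\le(n+2)\,\mathbb P[a|bc]$.

*Proof:* See Appendix B. ∎

*Theorem 1:* For every $n\ge1$ there is a passive three-port block with $n$ internal buses such that every lossless circuit abstraction has at least $n$ internal buses.

*Proof:* Take the fan of Lemma 3 in Appendix A, with $r=n+2$ and $p=1/(4r)$. It has $\mathbb P[a|bc]>0$ and $\mathbb P[abc]\ge(1-p)^2$. By that lemma and Eq. (3),
$$\frac{\Gamma}{\mathbb P[a|bc]}>r\,\frac{1-p}{1+p}-1+(1-p)^2\ge r-2rp-2p>n+1.$$
A lossless abstraction with $n'$ internal buses has the same ratio. Proposition 2 gives $n'+2>n+1$. ∎

### B. Approximate abstraction

The quantity $\Gamma$ is a small difference of larger terms, so Theorem 1 does not exclude good approximations. For this purpose we use a ratio of probabilities.

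Let $q=\mathbb P[a|b|c]$. Let $q_a$ be the probability that $a$ is connected to neither of the other ports, and define $q_b,q_c$ likewise. When $q>0$, set
$$H=\frac{q^2}{q_a\,q_b\,q_c}.\tag{4}$$

*Proposition 3:* A passive three-port block with $n$ internal buses and $q>0$ satisfies $H\le3^n$.

*Proof:* The event $a|b|c$ is the union of the events $\{K_a=A,\ K_b=B\}$ over the $3^n$ partitions $(A,B,C)$ of the buses with $a\in A$, $b\in B$ and $c\in C$. A contactor joining two different parts belongs to exactly two of $\partial A,\partial B,\partial C$. Therefore
$$\begin{aligned}\mathbb P[K_a=A,K_b=B]^2&=\gamma(A)^2\gamma(B)^2\,o(\partial A)\,o(\partial B)\,o(\partial C)\\&\le\mathbb P[K_a=A]\;\mathbb P[K_b=B]\;q_c,\end{aligned}$$
where we used Eq. (2), $\gamma\le1$ and $o(\partial C)\le q_c$. Summed over the partitions, the right side is at most $q_aq_bq_c$. The Cauchy–Schwarz inequality gives $q^2\le3^nq_aq_bq_c$. ∎

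*Theorem 2:*

(i) Consider the block with $n$ internal buses, each joined to each of three ports by a contactor that is closed with probability $1/2$. Every circuit abstraction with at most $n/100$ internal buses has distortion at least $e^{n/400}$.

(ii) Measure size either by internal buses or by contactors. For every $\eta\in(0,1)$ there are passive three-port blocks of arbitrarily large size $s$ such that every circuit abstraction of size at most $(1-\eta)s$ has distortion at least $e^{\eta s/1300}$.

*Proof:* When blocks are connected in parallel at their ports, each of the four events in Eq. (4) occurs if and only if it occurs in every block. Hence $H$ is multiplicative. Moreover, an abstraction with finite distortion $\kappa$ and ratio $H'$ satisfies
$$\kappa^5\ge H/H'.\tag{5}$$

(i) A single star has $q=1/2$ and $q_a=q_b=q_c=5/8$, so its ratio is $128/125$. The block consists of $n$ parallel stars. Eq. (5) and Proposition 3 give
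$$5\ln\kappa\ge n\ln\tfrac{128}{125}-\tfrac n{100}\ln3>\tfrac n{80}.$$

(ii) Discard the buses that have no path to a port. A block then has at most as many internal buses as contactors, so $\ln H\le(\ln3)\cdot\text{size}$ for either measure of size.

Let $\beta$ be the supremum of $(\ln H)/\text{size}$ over blocks with positive size and $q>0$. Then $\frac13\ln\frac{128}{125}\le\beta\le\ln3$. Choose a block that attains at least $(1-\eta/2)\beta$, and connect copies of it in parallel, with total size $s$. The resulting block has $\ln H\ge(1-\eta/2)\beta s$.

Any abstraction of size at most $(1-\eta)s$ and finite distortion has $\ln H'\le(1-\eta)\beta s$. By Eq. (5), $\ln\kappa\ge\eta\beta s/10\ge\eta s/1300$. ∎

## IV. ABSTRACTION VIA COMMON-CAUSE FAULTS

In this section we construct a common-cause abstraction of an arbitrary block, which may contain generators and rectifier units.

### A. Abstraction strategy

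A three-valued component state can be written as $X'(1+X'')$ with independent bits $X',X''$. After constant bits are removed, we therefore have $Z=\varphi(X)$. Here $\varphi$ is nondecreasing and $X\in\{0,1\}^m$ has independent coordinates with means $p_e\in(0,1)$.

Let $\varphi$ take $L\ge2$ values, put $P_z=\mathbb P[Z=z]$, and let $z^*$ be a most likely value. The idea is to sample one representative state for each metastate, and to split its deviation from nominal behavior into an upward fault and a downward fault. The difficulty is that the faults also occur in all other combinations. No combination may produce a metastate much rarer than the combination itself.

Let $U_1,\dots,U_m$ be independent and uniform on $[0,1)$. A *threshold vector* is a vector $\theta\in[0,1]^m$ in which $\theta_e$ is a function of $U_1,\dots,U_{e-1}$. It defines a state $x(\theta)$ and a positive weight $W(\theta)$:
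$$x(\theta)_e=\mathbb 1_{\{U_e<\theta_e\}},\qquad W(\theta)=\prod_{e:\,U_e<\theta_e}\frac{p_e}{\theta_e}\ \prod_{e:\,U_e\ge\theta_e}\frac{1-p_e}{1-\theta_e}.\tag{6}$$

For each $z\ne z^*$, define recursively
$$\theta^z_e=\mathbb P\big[X_e=1\ \big|\ Z=z,\ X_j=x(\theta^z)_j\text{ for all }j<e\big].$$
Every prefix generated in this way has positive conditional probability, so the definition is valid. The denominators in Eq. (6) multiply to $\mathbb P[X=x(\theta^z)\mid Z=z]$, and the numerators to $\mathbb P[X=x(\theta^z)]$. Hence
$$\varphi(x(\theta^z))=z,\qquad W(\theta^z)=P_z.\tag{7}$$
This is the Knothe–Rosenblatt coupling of the conditional distributions. Sequential couplings of this kind are used in [5], [7] to prove inequalities of four-functions type. Here we use the realized likelihood ratios as fault probabilities.

We introduce $N=2L-2$ faults, $z^+$ and $z^-$ for each $z\neq z^*$, with thresholds
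$$\theta^{z^+}_e=\max(\theta^z_e,p_e),\qquad\theta^{z^-}_e=\min(\theta^z_e,p_e).$$
For a set $S$ of faults, consider the numbers $p_e$ and $\theta^i_e$, $i\in S$. Let $\theta^S_e$ be their maximum if that exceeds $p_e$, and their minimum otherwise. This rule has three properties.

1) Adding a fault $z^+$ to $S$ can only raise $\theta^S$, and hence $x(\theta^S)$. Adding a fault $z^-$ can only lower them.

2) We have $\theta^{\{z^+,z^-\}}=\theta^z$. At each coordinate, one of $\theta^{z^+}_e,\theta^{z^-}_e$ equals $\theta^z_e$ and the other equals $p_e$, which contributes a factor 1 to Eq. (6). Therefore
$$W(\theta^{z^+})\,W(\theta^{z^-})=P_z.\tag{8}$$

3) At each coordinate, $\theta^{A\cup B}_e$ is one of $\theta^A_e,\theta^B_e$. The other one is the corresponding coordinate of $\theta^{A,B}\doteq\theta^A+\theta^B-\theta^{A\cup B}$. Thus $\theta^{A,B}$ is a threshold vector, and
$$W(\theta^A)\,W(\theta^B)=W(\theta^{A\cup B})\,W(\theta^{A,B}).\tag{9}$$

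Write $\chi(S)=\varphi(x(\theta^S))$, and set
$$\lambda=8L^3,\qquad d=\lceil\log_2N\rceil,\qquad\Lambda=2N\lambda^{d+1}.$$

**Algorithm 1** Common-cause abstraction

**Input:** The map $\varphi$ and the probabilities $p_e$.
**Output:** The probabilities and effects of $N$ faults.

1. Draw $U_1,\dots,U_m$ repeatedly until the following hold:
   - (a) $\chi(\emptyset)=z^*$;
   - (b) $W(\theta^S)\le\lambda^{|S|}P_{\chi(S)}$ for every nonempty $S$;
   - (c) $W(\theta^{A,B})\le\lambda^{|A|+|B|}$ for all nonempty $A,B$.
2. Freeze $U_1,\dots,U_m$.
3. Let fault $i$ occur independently with probability $\rho_i=W(\theta^i)/\Lambda$.
4. When the set of occurring faults is $S$, put the block in state $x(\theta^S)$.

After step 2, the $N$ faults are the only source of randomness in the model.

### B. Performance guarantees

*Lemma 1:* Every threshold vector satisfies
$$\mathbb E[W(\theta)]\le1,\qquad\mathbb E\big[W(\theta)/P_{\varphi(x(\theta))}\big]\le L.$$

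*Proof:* Fix $x\in\{0,1\}^m$, and let $w_e$ be the factor of coordinate $e$ in Eq. (6). Condition on $U_1,\dots,U_{e-1}$. The expectation of $w_e\mathbb 1_{\{x(\theta)_e=x_e\}}$ is then $\mathbb P[X_e=x_e]$ if $\theta_e$ permits the value $x_e$, and 0 otherwise. Integrating out $U_m,\dots,U_1$ in turn gives
$$\mathbb E\big[W(\theta)\,\mathbb 1_{\{x(\theta)=x\}}\big]\le\mathbb P[X=x].$$
Summing over $x$ gives the first bound. Dividing by $P_{\varphi(x)}$ before summing gives the second. ∎

*Proposition 4:* Each draw in step 1 succeeds with probability at least $1/(4L)$.

*Proof:* Since $\theta^\emptyset=p$, the state $x(\theta^\emptyset)$ is distributed as $X$. Thus (a) has probability $P_{z^*}\ge1/L$. Put
$$\xi=\sum_{S\ne\emptyset}\lambda^{-|S|}=(1+1/\lambda)^N-1\le\frac{2N}\lambda\le\frac1{2L^2}.$$
By Lemma 1, Markov's inequality and a union bound, (b) fails with probability at most $L\xi\le1/(2L)$. In the same way, (c) fails with probability at most $\xi^2\le1/(4L)$. ∎

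*Proposition 5:* The output of Algorithm 1 satisfies
$$\prod_{i\in S}\rho_i\le(2N)^{-|S|}\,P_{\chi(S)}\qquad\text{for every nonempty }S.\tag{10}$$

*Proof:* We show by induction on $j$ that
$$\prod_{i\in S}W(\theta^i)\le\lambda^{j|S|}\,W(\theta^S)\qquad\text{whenever }1\le|S|\le2^j.\tag{11}$$
For singletons this holds because $\theta^{\{i\}}=\theta^i$. Otherwise, split $S$ into disjoint nonempty sets $A,B$ of size at most $2^{j-1}$. The induction hypothesis, Eq. (9) and condition (c) give
$$\prod_{i\in S}W(\theta^i)\le\lambda^{(j-1)|S|}\,W(\theta^S)\,W(\theta^{A,B})\le\lambda^{j|S|}\,W(\theta^S).$$
Now take $j=d$ in Eq. (11), apply condition (b), and divide by $\Lambda^{|S|}$. ∎

*Theorem 3:* Every block whose metastate takes $L\ge2$ values with positive probability has a common-cause abstraction with $2L-2$ faults and distortion at most
$$(2L)^{6\log_2L+22}.$$

*Proof:* By Eq. (10), each $\rho_i$ lies in $(0,1/(2N)]$. By property 1, each fault acts in one direction. Algorithm 1 therefore returns a common-cause abstraction. Since $\prod_i(1-\rho_i)\ge1/2$, the probability that exactly the faults in $S$ occur lies between $\frac12\prod_{i\in S}\rho_i$ and $\prod_{i\in S}\rho_i$.

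Let $z\ne z^*$. By (a), only nonempty sets produce $z$, so Eq. (10) gives
$$\mathbb P[Z'=z]\le P_z\sum_{S\ne\emptyset}(2N)^{-|S|}\le(\sqrt e-1)\,P_z\le P_z.$$
The set $\{z^+,z^-\}$ produces $z$, by Eq. (7) and property 2. Hence Eq. (8) gives
$$\mathbb P[Z'=z]\ge\frac{P_z}{2\Lambda^2}.$$

For $z^*$, condition (a) gives $\frac12\le\mathbb P[Z'=z^*]\le1$, while $\frac1L\le P_{z^*}\le1$.

The distortion is therefore at most $2\Lambda^2$. Using $N\le2L$, $\lambda=(2L)^3$ and $d\le\log_2L+2$, we obtain
$$2\Lambda^2\le32L^2\,(2L)^{6\log_2L+18}\le(2L)^{6\log_2L+22}.\qquad∎$$

The proof uses nothing about circuits beyond the representation $Z=\varphi(X)$. Encode each upward fault by its indicator and each downward fault by the indicator of its complement. The theorem then says that every monotone function of finitely many independent bits with $L$ values can be imitated, within the same factor, by a monotone function of $2L-2$ independent bits.

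We next show that the number of faults cannot be reduced by more than half. For a passive block and a partition $\sigma$ of its ports into at least two classes, let
$$g(\sigma)=-\ln\mathbb P[Z\text{ refines }\sigma].$$
The vector $g$ has $B_k-1$ coordinates and is additive under parallel connection.

*Proposition 6:* The vectors $g$ of $k$-arm stars, with all $p_e\in(0,1)$, span $\mathbb R^{B_k-1}$.

*Proof:* See Appendix C. ∎

*Theorem 4:* Let $k\ge2$, $N<B_k-1$ and $\kappa<\infty$. Some passive $k$-port block has no abstraction of distortion at most $\kappa$ that is a function of $N$ independent bits, monotone or not.

*Proof:* Consider any function of $N$ independent bits. We may assume that their means $\rho_i$ lie in $(0,1)$. Put $s_i=|\ln(\rho_i/(1-\rho_i))|$.

A most likely bit pattern has probability between $2^{-N}$ and 1. Changing its bits on a set $T$ multiplies that probability by $\exp(-\sum_{i\in T}s_i)$. A nonempty event has probability between that of its likeliest pattern and $2^N$ times that value. Its negative logarithm is therefore within $N\ln2$ of a subset sum of the $s_i$.

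Suppose a block has such an abstraction with distortion at most $\kappa$. Then its vector $g$ is within $N\ln2+\ln\kappa$, in the maximum norm, of the column space of a $(B_k-1)\times N$ matrix with entries in $\{0,1\}$. There are finitely many such spaces, and all are proper subspaces.

By Proposition 6, some positive integer combination of star vectors lies in none of them. Its integer multiples are realized by parallel stars, and their distance from these spaces tends to infinity. A large enough multiple gives the required block. ∎

### C. Implementation with multi-pole contactors

A *multi-pole contactor* is a set of electrically separate poles that open and close together.

*Corollary 1:* For $k\ge2$, every passive $k$-port block can be replaced by a circuit of wires and at most $2B_k-2$ independent multi-pole contactors, with distortion $2^{O(k^2\log^2k)}$. The number of poles is bounded in terms of $k$ alone. With fewer than $B_k-1$ such contactors, the worst-case distortion is unbounded.

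*Proof:* If the metastate is constant, wires suffice. Otherwise, apply Theorem 3 with $L\le B_k\le k^k$. Represent each upward fault by a contactor that closes when the fault occurs, and each downward fault by one that opens when it occurs. The partition $Z'(T)$ is then a nondecreasing function of the set $T$ of closed contactors.

For each $T$ and each pair of ports joined in $Z'(T)$, connect the pair by a new path with one pole from each contactor in $T$. If $T$ is empty, use a wire. When exactly the contactors in $T_0$ are closed, this circuit produces the join of the partitions $Z'(T)$ over $T\subseteq T_0$. By monotonicity, the join is $Z'(T_0)$.

The last claim follows from Theorem 4. ∎

## V. EXAMPLES

### A. A small circuit

Join $a$ to $b$ by a contactor that is open with small probability $\varepsilon$, and join $b$ to $c$ by one that is closed with probability $\varepsilon$. The nominal metastate is $z^*=c|ab$.

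The metastate $z=a|bc$ has probability $\varepsilon^2$ and is incomparable with $z^*$, so no single fault acting in one direction can lead from $z^*$ to $z$. In Algorithm 1, the fault $z^-$ opens the first contactor and $z^+$ closes the second. Each has weight $W=\varepsilon$, in agreement with Eq. (8).

### B. A larger circuit

The block of Theorem 2(i) carries the uniform prior, which is the prior used in the experiments of [11]. Its metastate distribution is determined by
$$q=2^{-n},\qquad q_a=q_b=q_c=(5/8)^n.$$
Any circuit abstraction with bounded distortion needs a number of buses linear in $n$.

Now take a triangle on the ports, with each contactor open with probability $(4/5)^n$. Add one two-pole contactor, with poles $ab$ and $bc$, that is open with probability $(125/128)^n$. This model has
$$q=\Big(\tfrac{64}{125}\cdot\tfrac{125}{128}\Big)^n=2^{-n},\qquad q_a=q_b=q_c=\Big(\tfrac{16}{25}\cdot\tfrac{125}{128}\Big)^n=(5/8)^n.$$
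For this block, a single common cause yields a lossless model with four independent faults.

## VI. CONCLUSIONS AND FUTURE DIRECTIONS

The metacomponent rules of [11] cannot be extended to reduce all three-port blocks to bounded size, even up to a constant factor, as long as components fail separately. Once faults may be shared, bounded size and bounded distortion are attainable together. For passive $k$-port blocks, the number of faults required lies between $B_k-1$ and $2(B_k-1)$.

Theorem 2 concerns the relative error of rare events. For additive error, bounded circuit abstractions exist by compactness, but that argument gives no explicit size. The distortion bound in Theorem 3 is large. We do not know whether it can be made polynomial in $L$, or brought to $1+\varepsilon$ with a number of faults depending only on $L$ and $\varepsilon$. Algorithm 1 also requires exact conditional probabilities, and an efficient version remains to be found.

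## APPENDIX

### A. Background results

*Lemma 2 (Eq. (19) and Lemma 1 in [11]):* Let $\mathbb P[\psi]>0$, and let $\tau_y=\mathbb P[\psi\cup\{(v,y)\}]$ for each reading $y$. Then
$$\Delta(v\mid\psi)=\sum_y\tau_y-\frac{\sum_y\tau_y^2}{\sum_y\tau_y},$$
and this expression is nondecreasing in each $\tau_y\ge0$.

*Lemma 3 (Lemma 4.1 in [3]):* Let $r\ge3$ and $0<p<1$. Take a path on $r$ vertices from $b$ to $c$, with each edge closed with probability $p$. Join $a$ to all $r$ vertices by edges that are closed with probability $1-p$. Then
$$\mathbb P[abc]\,\mathbb P[a|b|c]-\mathbb P[b|ac]\,\mathbb P[c|ab]>\Big(r\,\frac{1-p}{1+p}-1\Big)\,\mathbb P[a|bc].$$

### B. Proof of Proposition 2

Let $Q$ be the event $a|b|c$, and let $E(B,C)$ be the set of contactors between $B$ and $C$. Take disjoint sets $B\ni b$ and $C\ni c$ that avoid $a$. The boundaries $\partial B$ and $\partial C$ share exactly $E(B,C)$, so Eq. (2) gives
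$$\mathbb P[K_b=B]\;\mathbb P[K_c=C]=\mathbb P[K_b=B,K_c=C]\;o(E(B,C)).$$
Summing over these pairs, we obtain
$$\mathbb P[b\notin K_a]\;\mathbb P[c\notin K_a]\ge\mathbb E\big[\mathbb 1_Q\;o(E(K_b,K_c))\big].$$
We also have $\mathbb P[b,c\notin K_a]=\mathbb P[a|bc]+\mathbb P[Q]$ and $1-o(F)\le\sum_{e\in F}p_e$. Therefore
$$\Gamma\le\mathbb P[a|bc]+\sum_ep_e\;\mathbb P\big[Q,\ e\in E(K_b,K_c)\big].\tag{12}$$

Let $R_e$ be the event that $a|bc$ holds and $e$ lies on every live path from $b$ to $c$. Closing $e$ maps the event $\{Q,\ e\in E(K_b,K_c)\}$ bijectively onto $R_e$. Hence
$$p_e\;\mathbb P\big[Q,\ e\in E(K_b,K_c)\big]=(1-p_e)\,\mathbb P[R_e]\le\mathbb P[R_e].$$

On the event $a|bc$, a live path from $b$ to $c$ avoids $a$, so it has at most $n+1$ contactors. Thus $\sum_e\mathbb P[R_e]\le(n+1)\,\mathbb P[a|bc]$. Substituting into Eq. (12) completes the proof. ∎

### C. Proof of Proposition 6

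Let arm $j$ of the star be open with probability $1/y_j$, where $y_j>1$. The metastate refines $\sigma$ exactly when all closed arms lead into a single class of $\sigma$. Hence
$$g(\sigma)=\sum_j\ln y_j-\ln F_\sigma(y),\qquad F_\sigma(y)=1-|\sigma|+\sum_{T\in\sigma}\ \prod_{j\in T}y_j.$$

Write $F_\sigma=y_1M_\sigma+C_\sigma$, where $M_\sigma$ and $C_\sigma$ do not involve $y_1$. Here $M_\sigma$ is a monomial, and $C_\sigma$ has the nonzero constant term $1-|\sigma|$. They are therefore coprime, and $F_\sigma$ is irreducible. The nonconstant monomials of $F_\sigma$ are the classes of $\sigma$. So no two of these polynomials are proportional, and none is proportional to $y_1$.

Suppose that $\sum_\sigma c_\sigma\, g(\sigma)=0$ for all $y\in(1,\infty)^k$. Differentiating in $y_1$ gives the identity of rational functions
$$\sum_\sigma c_\sigma\frac{M_\sigma}{F_\sigma}=\frac1{y_1}\sum_\sigma c_\sigma.$$
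After clearing denominators, we find that $F_\sigma$ divides $c_\sigma\,y_1M_\sigma\prod_{\tau\ne\sigma}F_\tau$. It is irreducible and divides none of $y_1$, $M_\sigma$ and $F_\tau$, so $c_\sigma=0$. Thus no nonzero linear functional vanishes on all star vectors. ∎
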